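\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}[theorem]{Result}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Di}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\begin{frontmatter}

\title{Nearly Centralized Coherence of Noisy Distributed Integral Control\\ on Bounded-Degree Networks through Random Time Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Measurement noise destroys the scalability of distributed averaging integral control. Tegling and Sandberg showed that the variance of nodal fluctuations grows as $N^3$ on a ring of $N$ nodes and as $N$ on a two-dimensional lattice. Re-tuning or centralizing that controller at best restores the scalings $N$ and $\log N$ of proportional feedback. We show that one fixed local controller does much better. We consider identical second-order agents with symmetric, commuting couplings on any connected graph of bounded degree, with noisy measurements of velocities and relative positions. The integral controller is preceded by a nearest-neighbor prefilter with three states per node and one per link, in which each node has a random, heavy-tailed time constant. No parameter depends on the network. Constant loads are rejected and shared exactly, while the local error and the control effort stay bounded. The global variance, averaged over the random time constants, is $O(\log^{2+\delta}N)$ on every such graph, where $\delta\in(0,1]$ is a design parameter. It is bounded whenever balls grow at least like a power $\alpha>1$ of their radius, in particular on lattices of dimension two or higher. When both types of sensors are noisy, the global variance is on every such graph within a factor $O(\log^{1+\delta}N)$ of the best attainable by any causal controller, centralized and nonlinear ones included.
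\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}
A basic question about large networked systems is how much performance is lost when each controller communicates only with its neighbors and knows nothing about the network as a whole. For vehicle formations and electric power networks, performance is often measured by \emph{coherence}, that is, by the variance of the nodal states around their average under persistent disturbances. With static, symmetric feedback from relative positions and absolute velocities, this variance grows as $N$ on a ring of $N$ nodes and as $\log N$ on a two-dimensional lattice~\cite{Bamieh2012}. It grows polynomially on many fractal graphs~\cite{Patterson2014}.

Distributed averaging integral control~\cite{SimpsonPorco2013,Andreasson2014} rejects constant loads and divides the required effort equally among the nodes. With perfect velocity measurements, it also makes the variance bounded in $N$~\cite{Tegling2017,Tegling2019b}. Tegling and Sandberg~\cite{Tegling2019}, building on~\cite{Flamme2018}, found that arbitrarily weak measurement noise reverses this advantage. The variance then grows as $N^3$ on the ring and is unbounded on lattices of dimension up to four. Their remedies were size-dependent gains, increasingly dense communication, or centralization, and none of these improves on the scaling of static feedback. They concluded that scalable integral control calls for centralization or very high connectivity. They left open whether richer nodal dynamics can help, and what should replace the lattice dimension on a general graph.

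The question addressed here is whether these limitations are imposed by the noise and the locality themselves. In other words, how close can a \emph{fixed, local, finite-order} integral controller come to the best centralized controller that has the same noisy sensors?

We show that it can come within a logarithmic factor, on all connected graphs of bounded degree at once. The plant is the second-order network of~\cite{Tegling2019}, extended to graphs under a commutativity assumption. We keep the integral controller unchanged and feed it a velocity estimate from a local prefilter, which also uses noisy relative positions. Each node of the prefilter has one random time constant, drawn from a fixed heavy-tailed distribution with a parameter $\delta\in(0,1]$. Let $\lambda_2,\dots,\lambda_N$ be the nonzero Laplacian eigenvalues. For fixed positive noise levels we prove
\begin{equation}
\label{eq:summary}
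\frac{c}{N}\sum_{j=2}^N\frac{1}{\sqrt{\lambda_j}}\;\le\; V_N^{\mathrm{opt}}\;\le\; V_N\;\le\;\frac{C}{N}\sum_{j=2}^N\frac{\log^{1+\delta}(2+1/\lambda_j)}{\sqrt{\lambda_j}} .
\end{equation}
Here $V_N$ is the per-site variance under our controller, averaged over the time constants, and $V_N^{\mathrm{opt}}$ is its infimum over all causal controllers. The noiseless scaling is thus recovered on every lattice of dimension $d\ge2$, with exact load sharing. On the ring, $N^3$ is replaced by $\log^{2+\delta}N$, and no controller achieves a smaller order than $\log N$. We do not close this last logarithmic gap.

Other work on the performance of integral control has introduced leakage, which gives up exact regulation~\cite{Weitenberg2019}, or has approached centralized performance through high averaging gains~\cite{Poolla2019}. Adding one linear state per node does not improve on static feedback in the relative measurement models of~\cite{Tegling2019b}. Non-symmetric and spatially varying gains do improve the scaling of platoons that follow a leader~\cite{Lin2012}. We are not aware of an earlier size-independent local controller of finite order with bounded variance on the two-dimensional lattice, or polylogarithmic variance on the ring, when the only absolute measurement is a noisy velocity.

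Several ingredients come from elsewhere. Proportional-integral corrections of relative errors are used in consensus estimation and clock synchronization~\cite{Freeman2006,Carli2011}. It is classical in seismology that a broad spectrum of relaxation times gives waves a nearly constant loss per period~\cite{Liu1976}, and many small attachments have a related damping effect in the theory of fuzzy structures~\cite{Pierce1995}. Random heterogeneity is also known to be able to improve the stability of synchronization~\cite{Zhang2021,Montanari2026}. Our proof is modeled on Nash's argument for heat kernel decay~\cite{Nash1958} and on space-time Poincar\'e inequalities for kinetic equations~\cite{Albritton2024}. What we add is a proof that a \emph{single} random relaxation time per node damps all scales of an arbitrary graph of bounded degree, and that this nearly attains the limit set by the sensors.

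Section~\ref{sec:setup} describes the system and the controller, and Section~\ref{sec:perf} states the results. The central estimate is proved in Section~\ref{sec:prefilter}. Section~\ref{sec:closed} transfers it to the closed loop and derives the lower bound. Examples follow in Section~\ref{sec:examples} and a discussion in Section~\ref{sec:discussion}.

\section{Problem setup}
\label{sec:setup}
\subsection{Definitions}
The network is a connected, undirected graph with $N\ge2$ nodes and all degrees at most $\Delta$. After orienting the links arbitrarily, let $B$ be its node-by-link incidence matrix. The Laplacian $\Lap=BB^T$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le2\Delta$. We write $\Pi=I-\one\one^T/N$, and we use $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\op}$ for the operator norm.

Let $S$ be a connected set of nodes, with a vector $g_k$ assigned to each $k\in S$. The Cauchy--Schwarz inequality along a path gives
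\begin{equation}
\label{eq:path}
|g_k-g_l|^2\le |S|\sum_{\text{links }\{i,j\}\subset S}|g_i-g_j|^2,\qquad k,l\in S .
\end{equation}
In particular, $\lambda_2\ge N^{-2}$.

The symbols $c$ and $C$ denote positive constants that may change from line to line. Unless otherwise stated, they depend only on $\Delta$ and on the parameters $\kappa$ and $\delta$ introduced below.

\subsection{System dynamics}
Node $k$ has a scalar position deviation $x_k$ and velocity deviation $v_k$, governed by
\begin{equation}
\label{eq:plant}
\dot x=v,\qquad \dot v=Fx+Gv+u+p+w .
\end{equation}
Here $u$ is the control input, $p$ is an unknown constant load and $w$ is a disturbance. Each node measures its own velocity, and each link measures a relative position:
\begin{equation}
\label{eq:meas}
v^m=v+\varepsilon\eta,\qquad y^m=B^Tx+\nu\xi .
\end{equation}
The signals $w,\eta,\xi$ are independent Gaussian white noises with identity intensity, and $\varepsilon,\nu\ge0$. Equations driven by white noise are understood in the It\^o sense. No node measures its absolute position.

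\subsection{Distributed integral control with a prefilter}
The distributed averaging integral controller is
\begin{equation}
\label{eq:dapi}
u=z,\qquad \dot z=-c_o\hat v+Az ,
\end{equation}
where $A$ is the averaging operator and $\hat v$ is the velocity signal given to the integrator. The choice $\hat v=v^m$ is the one studied in~\cite{Tegling2019}.

\begin{ass}[Symmetric, commuting couplings]
\label{ass:plant}
The matrices $\Lap,F,G,A$ have a common real orthonormal eigenbasis, with eigenvalues $\lambda_j,-f_j,-g_j,-a_j$, respectively. For some $\kappa\ge1$ and all $j$,
\[
\kappa^{-1}\lambda_j\le f_j,\,a_j\le\kappa\lambda_j,\qquad \kappa^{-1}\le g_j,\,c_o\le\kappa .
\]
\end{ass}

This covers each coordinate of the lattice systems in~\cite{Tegling2019}. On an arbitrary graph, it covers $F=-f\Lap$, $G=-g_oI-g\Lap$ and $A=-a\Lap$ with fixed $f,g_o,a>0$ and $g\ge0$, as in~\cite{Tegling2017}.

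We propose to generate $\hat v$ by the \emph{prefilter}
\begin{equation}
\label{eq:prefilter}
\begin{aligned}
\dot{\hat x}=\hat v&:=v^m+B(\mu+\zeta)+\Gamma(\check x-\hat x),\\
\dot\zeta=\mu&:=y^m-B^T\hat x,\\
\dot{\check x}&\phantom{:}=v^m+\Gamma(\hat x-\check x).
\end{aligned}
\end{equation}
Each node thus integrates its measured velocity into two position estimates. The main estimate $\hat x_k$ receives a proportional-integral correction from the adjacent links. The backup estimate $\check x_k$ is private. The two attract each other at a rate $\gamma_k\in(0,1]$, where
\[
\Gamma=\operatorname{diag}(\gamma_k),\qquad \gamma_k=1/\varphi(\theta_k),\qquad \varphi(\theta)=\sqrt{1+\theta^2}.
\]
We call $\varphi(\theta_k)$ the \emph{time constant} of node $k$. To specify it, fix $\delta\in(0,1]$ and set
\[
\ell(T)=(1+\log T)^{1+\delta},\qquad U(\theta)=\log\big[\varphi(\theta)\,\ell(\varphi(\theta))\big].
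\]
Since $\delta>0$, the function $\exp(-U)$ is integrable on $\mathbb R$.

\begin{ass}[Random time constants]
\label{ass:gains}
The initial values $\theta_k(0)$ are independent, with density proportional to $\exp(-U)$. For some $\tau\in[0,1]$,
\begin{equation}
\label{eq:theta}
d\theta_k=-\tau U'(\theta_k)\,dt+\sqrt{2\tau}\,d\beta_k ,
\end{equation}
where the $\beta_k$ are independent standard Brownian motions. The three families $\theta(0)$, $\beta$ and $(w,\eta,\xi)$ are independent. All other initial states are deterministic.
\end{ass}

The $\theta_k$ are then independent, stationary and reversible diffusions. If $\tau=0$, each node draws its time constant once, and the controller is linear and time-invariant. If $\tau>0$, all nodes run the same nonlinear stochastic dynamics. Our bounds are uniform in $\tau$. Direct differentiation gives
\begin{equation}
\label{eq:Ufacts}
|\varphi'|\le1,\qquad \varphi''\le1,\qquad U'\varphi'\ge0,\qquad |U'|\le 3/2 .
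\end{equation}

\section{Performance of distributed vs. centralized control}
\label{sec:perf}
We measure performance by long-run variances, evaluated with $p=0$. For the controller above, a nonzero $p$ only shifts the equilibrium.

\begin{definition}[Per-site variance]
For a signal $y$, let
\[
V_N(y)=\limsup_{t\to\infty}\frac{1}{Nt}\int_0^t\E|y(t')|^2\,dt' ,
\]
where the expectation includes any randomness in the controller. The \emph{global error} is $V_N(\Pi x)$, the \emph{local error} is $V_N(B^Tx)$ and the \emph{control effort} is $V_N(u)$.
\end{definition}

For a stable linear time-invariant system, these are squared $\mathcal H_2$ norms divided by $N$. Our bounds involve the two spectral sums
\[
\Lambda_*=\frac1N\sum_{j=2}^N\lambda_j^{-1/2},\qquad
\Lambda_\delta=\frac1N\sum_{j=2}^N\lambda_j^{-1/2}\log^{1+\delta}(2+1/\lambda_j).
\]
Both are at least $c$, because $\lambda_j\le2\Delta$.

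\begin{result}[Performance with the prefilter]
\label{res:upper}
Consider the system \eqref{eq:plant}--\eqref{eq:theta} under Assumptions~\ref{ass:plant} and~\ref{ass:gains}, on any connected graph with degrees at most $\Delta$.
\begin{enumerate}[(i)]
\item If the noises $w,\eta,\xi$ are absent, then for every load, every initial state and every realization of the time constants,
\[
v(t)\to0\quad\text{and}\quad u_k(t)\to-\frac1N\sum_{l}p_l\ \text{ for all }k .
\]
With noise, the same limits hold for the conditional means given the time constants.
\item The global error satisfies $V_N(\Pi x)\le C\big(1+(\varepsilon^2+\nu^2)\Lambda_\delta\big)$.
\item The local error and control effort satisfy $V_N(B^Tx)+V_N(u)\le C(1+\varepsilon^2+\nu^2)$.
\end{enumerate}
\end{result}
\begin{proof}
See Section~\ref{sec:loop}, which builds on Proposition~\ref{prop:main} and Lemma~\ref{lem:forward} below.
\end{proof}

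\subsection{Limitations that apply to every controller}
We compare with arbitrary causal controllers that have instant access to all the measurements~\eqref{eq:meas}. Let $x^\circ$ be the position of the plant with $u=0$. Let $\mathcal Y_t$ be the $\sigma$-algebra generated by the measurements of this uncontrolled plant up to time $t$, together with a randomization independent of $(w,\eta,\xi)$. A controller is called \emph{admissible} if $x(t)-x^\circ(t)$ is $\mathcal Y_t$-measurable for all $t$.

The actual measurements differ from the uncontrolled ones by a known causal function of $u$. Hence every causal feedback law whose loop equation is causally solvable is admissible (compare~\cite{Georgiou2013}). It may be nonlinear, time-varying, of any order and designed for the given graph.

\begin{result}[Lower bound]
\label{res:lower}
Let $F$ and $G$ satisfy Assumption~\ref{ass:plant}, and let $\varepsilon,\nu>0$. Every admissible controller for \eqref{eq:plant}--\eqref{eq:meas} has
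\[
V_N(\Pi x)\ge \frac{c\,\Lambda_*}{1+\varepsilon^{-2}+\nu^{-2}} .
\]
\end{result}
\begin{proof}
See Section~\ref{sec:lower}.
\end{proof}

The two results give~\eqref{eq:summary}, and they have the following consequences.

\begin{corollary}[Performance scalings]
\label{cor:scalings}
In the setting of Result~\ref{res:upper}, let the constants also depend on $\varepsilon$ and $\nu$.
\begin{enumerate}[(a)]
\item If $\varepsilon,\nu>0$, the global error is at most $C\log^{1+\delta}N$ times its infimum over all admissible controllers.
\item The global error is at most $C\log^{2+\delta}N$.
\item Suppose that every ball of radius $r>0$ contains at least $\min\{N,br^\alpha\}$ nodes, where $b>0$ and $\alpha>1$. Then the global error is bounded by a constant, which also depends on $b$ and $\alpha$ but not on $N$.
\end{enumerate}
\end{corollary}
\begin{proof}
See the Appendix.
\end{proof}

The $d$-dimensional torus satisfies the growth condition with $\alpha=d$, and the ring has $\Lambda_*\ge c\log N$. This gives the last two rows of Table~\ref{tab:scalings}.

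\begin{table}[ht]
\centering
\caption{Order of the global error on the $d$-dimensional torus with $N$ nodes, for fixed gains and fixed $\varepsilon,\nu>0$ (except in the noiseless row). The first three rows are from~\cite{Tegling2019}.}
\label{tab:scalings}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & $d=1$ & $d=2$ & $d=3$ & $d=4$ & $d\ge5$\\ \hline
Static feedback & $N$ & $\log N$ & 1 & 1 & 1\\
Distributed integral control, noiseless & 1 & 1 & 1 & 1 & 1\\
Distributed integral control, noisy & $N^3$ & $N$ & $N^{1/3}$ & $\log N$ & 1\\ \hline
Noisy, with prefilter (upper bound) & $\log^{2+\delta}N$ & 1 & 1 & 1 & 1\\
Any admissible controller (lower bound) & $\log N$ & 1 & 1 & 1 & 1\\ \hline
\end{tabular}
\end{table}

\section{The prefilter error and its asymptotic scaling}
\label{sec:prefilter}
\subsection{Error dynamics}
Let $\hat e=\hat x-x$ and $\check e=\check x-x$, and stack $X=(\hat e,\zeta,\check e)$. By \eqref{eq:meas} and \eqref{eq:prefilter},
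\begin{equation}
\label{eq:error}
\dot X=\mathcal A(t)X+\mathcal B\bar w,\qquad
\mathcal A=\begin{bmatrix}-\Lap-\Gamma&B&\Gamma\\-B^T&0&0\\ \Gamma&0&-\Gamma\end{bmatrix},
\end{equation}
where $\bar w=(\eta,\xi)$ and $\mathcal B\bar w=(\varepsilon\eta+\nu B\xi,\ \nu\xi,\ \varepsilon\eta)$. Neither the plant nor the control input appears in~\eqref{eq:error}. In this section, $\bar w$ may be any standard white noise independent of $\theta$, and $\mathcal B$ may be any constant matrix with $\|\mathcal B\|_{\op}\le\sigma$. For the prefilter above, we can take $\sigma^2=C(\varepsilon^2+\nu^2)$.

\begin{proposition}
\label{prop:main}
Under Assumption~\ref{ass:gains}, the solution of \eqref{eq:error} with $X(0)=0$ satisfies
\[
\frac1N\E|\Pi\hat e(t)|^2\le C\sigma^2\Lambda_\delta\qquad\text{for all }t\ge0 .
\]
\end{proposition}

The following picture motivates the proof. For $\Gamma=0$, the pair $(\hat e,\zeta)$ obeys a wave equation. A mode with small eigenvalue $\lambda$ has a period of order $T=\lambda^{-1/2}$, but it needs a time of order $T^2$ to decay. A node whose time constant is comparable to $T$ dissipates a fixed share of its energy in each period. A fraction of order $1/\ell(T)$ of the nodes are of this kind, so the decay time should fall to $T\ell(T)$. However, $\Gamma$ varies in space and possibly in time, so the modes do not decouple. We therefore use energy estimates instead of diagonalization.

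\subsection{Variance evaluation through an energy}
For matrices with $N$ columns, let $\langle Y,Z\rangle=\operatorname{tr}(Y^TZ)/N$ and $\|Y\|^2=\langle Y,Y\rangle$. We write $Y_k$ for row $k$ of $Y$. Consider the matrix solution of the unforced system,
\begin{equation}
\label{eq:PRQ}
\dot P=-\Lap P+BR+\Gamma(Q-P),\qquad \dot R=-B^TP,\qquad \dot Q=\Gamma(P-Q),
\end{equation}
with $P(0)=\Pi$, $R(0)=0$ and $Q(0)=0$. Its energy and dissipation,
\[
\En=\|P\|^2+\|R\|^2+\|Q\|^2,\qquad \Di=\|B^TP\|^2+\|\Gamma^{1/2}(P-Q)\|^2,
\]
satisfy $\dot\En=-2\Di$. Since $\mathcal A+\mathcal A^T\preceq0$, the unforced flow is a contraction, so
\begin{equation}
\label{eq:contraction}
\|P(t)\|_{\op}\le1,\qquad\|Q(t)\|_{\op}\le1 .
\end{equation}
The sum $M=P+Q$ obeys an equation that does not contain $\Gamma$:
\begin{equation}
\label{eq:M}
\dot M=-\Lap P+BR .
\end{equation}
Finally, define $J(t)=\E\int_0^t\En(t')\,dt'$.

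\begin{lemma}
\label{lem:dual}
If $X(0)=0$, then $\E|\Pi\hat e(t)|^2\le N\sigma^2J(t)$.
\end{lemma}
\begin{proof}
Let $\Phi$ be the transition matrix of $\mathcal A(\cdot)$, and let $Y(t')=\Phi(t,t-t')^T[\,\Pi\ \ 0\ \ 0\,]^T$ for $0\le t'\le t$. Conditionally on the path of $\theta$, the It\^o isometry gives
\[
\E\big[\,|\Pi\hat e(t)|^2\,\big|\,\theta\,\big]=N\int_0^t\|\mathcal B^TY\|^2dt'\le N\sigma^2\int_0^t\|Y\|^2dt' .
\]
We have $dY/dt'=\mathcal A(t-t')^TY$, and $\mathcal A^T=\Sigma\mathcal A\Sigma$ with $\Sigma=\operatorname{diag}(I,-I,I)$. Hence $\Sigma Y$ solves~\eqref{eq:PRQ} with $\theta(t-t')$ in place of $\theta(t')$. By stationarity and reversibility, these two paths have the same law on $[0,t]$.
\end{proof}

The next lemma shows that, after integration in time, a fixed share of the energy lies in $\Pi P$. Energy stored at nodes with very long time constants will therefore need no separate treatment.

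\begin{lemma}
\label{lem:equi}
If $t\ge2\lambda_2^{-1/2}$, then $J(t)\le64\,\E\int_0^t\|\Pi P\|^2dt'$.
\end{lemma}
\begin{proof}
Write $\tn{Y}^2=\E\int_0^t\|Y\|^2dt'$. For a bounded, continuous, adapted $N\times N$ process $Y$, let $Z=\mathcal TY$ solve $\dot Z=\Gamma(Y-Z)$ with $Z(0)=0$. Then $Z$ is bounded too. By It\^o's formula and~\eqref{eq:Ufacts}, the process $\varphi(\theta_k)|Z_k|^2$ has drift
\[
2Z_k\cdot(Y_k-Z_k)+\tau(\varphi''-U'\varphi')(\theta_k)\,|Z_k|^2\le2Z_k\cdot Y_k-|Z_k|^2 .
\]
This process is nonnegative and starts at zero, and its martingale part has a bounded integrand. Taking expectations and summing over $k$ gives
\begin{equation}
\label{eq:passive}
\E\int_0^t\langle Y,\mathcal TY\rangle\,dt'\ge\tfrac12\tn{\mathcal TY}^2\ge0,\qquad\text{and hence}\qquad \tn{\mathcal TY}\le2\tn{Y}.
\end{equation}

Let $P^\circ=(I-\Pi)P$, so that $Q=\mathcal TP=\mathcal T(\Pi P)+\mathcal TP^\circ$. By~\eqref{eq:M} and the initial condition, $\one^TM=0$ at all times. Therefore
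\[
0=\langle P^\circ,M\rangle=\|P^\circ\|^2+\langle P^\circ,\mathcal T(\Pi P)\rangle+\langle P^\circ,\mathcal TP^\circ\rangle .
\]
With~\eqref{eq:passive}, this yields $\tn{P^\circ}\le2\tn{\Pi P}$. It follows that
\begin{equation}
\label{eq:PQ}
\tn{P}^2\le5\tn{\Pi P}^2,\qquad \tn{Q}^2\le20\tn{\Pi P}^2,\qquad \tn{M}\le7\tn{\Pi P}.
\end{equation}

To estimate $R$, let $\Xi(t)=\int_0^t\Pi P\,dt'$. Then $R=-B^T\Xi$ and $\|\Xi\|\le\lambda_2^{-1/2}\|R\|$. Equation~\eqref{eq:M} gives
\[
\frac{d}{dt}\Big(\langle M,\Xi\rangle+\tfrac12\|R\|^2\Big)=\langle M,\Pi P\rangle-\|R\|^2 .
\]
Moreover, $|\langle M,\Xi\rangle|\le\lambda_2^{-1/2}\En$, and $\E\,\En(t)\le J(t)/t$ because $\En$ is nonincreasing. Integration therefore gives
\[
\tn{R}^2\le7\tn{\Pi P}^2+\frac{J(t)}{t\sqrt{\lambda_2}}\le7\tn{\Pi P}^2+\tfrac12J(t).
\]
Adding the first two bounds in~\eqref{eq:PQ}, we obtain $J(t)\le32\tn{\Pi P}^2+\frac12J(t)$.
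\end{proof}

\subsection{Dissipation over a time window}
Let $n(T)=N^{-1}\#\{j\ge2:\lambda_j<T^{-2}\}$ be the fraction of nonzero modes that are too slow to oscillate within time $T$. The following inequality is the key step. A direct spectral estimate would give it with $T^2$ in place of $T\ell(T)$.

\begin{lemma}
\label{lem:window}
There is a constant $C_1=C_1(\Delta,\delta)$ such that, for every interval $\mathcal I\subset[0,\infty)$ of length $T\ge1$,
\[
\E\int_{\mathcal I}\|\Pi P\|^2dt\le C_1\Big(T\ell(T)\,\E\int_{\mathcal I}\Di\,dt+Tn(T)+T^{-2}\Big).
\]
\end{lemma}
\begin{proof}
Let $\mathcal I=[t_*,t_*+T]$ and $r=\lceil\sqrt T\rceil$. If $N<r$, then $\|\Pi P\|^2\le N^2\|B^TP\|^2\le T\Di$ and we are done. Assume from now on that $N\ge r$.

For a function $g$ on $\mathcal I$ with time average $\bar g$, let $\osc(g)=\int_{\mathcal I}|g-\bar g|^2dt$. This is the minimum of $\int_{\mathcal I}|g-g_0|^2dt$ over constants $g_0$. Define
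\[
\Omega=\frac1N\sum_k\big(\osc(P_k)+\osc(Q_k)\big).
\]
Steps 1--3 bound $\Omega$ by the dissipation, and Step 4 bounds $\Pi P$ by $\Omega$.

\smallskip
\emph{Step 1: Good blocks.}
We partition the nodes, deterministically, into connected blocks of size between $r$ and $(\Delta+1)r$. To do so, root a spanning tree. As long as at least $r$ nodes remain, remove the subtree of a deepest node whose subtree has at least $r$ nodes. That subtree has at most $1+\Delta(r-1)$ nodes. Any leftover nodes form a tree adjacent to the last removed block, and we merge them with it.

Call node $k$ \emph{steady} if $|\theta_k(t)-\theta_k(t_*)|\le2T$ throughout $\mathcal I$. By~\eqref{eq:Ufacts}, the drift in~\eqref{eq:theta} contributes at most $3T/2$ to this increment. A node is therefore unsteady with probability at most
\[
\mathbb P\Big\{\sup_{t\le T}|\beta_k(t)|>T/\sqrt8\Big\}\le2\exp(-T/16).
\]
Call node $k$ \emph{matched} if $\varphi(\theta_k(t_*))\in[3T,4T]$. The nodes are matched independently, with a common probability $m$. The set $\{\theta:\varphi(\theta)\in[3T,4T]\}$ has length at least $2T$, and the stationary density on it is at least $c/(T\ell(T))$. Hence $m\ge c/\ell(T)$.

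A block is \emph{good} if all its nodes are steady and at least a fraction $m/2$ of them are matched. By the Chernoff bound, a given block fails to be good with probability at most
\begin{equation}
\label{eq:bad}
2(\Delta+1)r\exp(-T/16)+\exp(-mr/8)\le CT^{-3}.
\end{equation}

\emph{Step 2: Estimates at a steady node.}
Let $D_k=\int_{\mathcal I}\gamma_k|P_k-Q_k|^2dt$. At a steady node, $\varphi(\theta_k)$ stays within $2T$ of its value at $t_*$. There are two overlapping cases.

If $\varphi(\theta_k(t_*))\ge3T$, then $\gamma_k\le1/T$ on $\mathcal I$. From $\dot Q_k=\gamma_k(P_k-Q_k)$ and the Cauchy--Schwarz inequality, $|Q_k(t)-Q_k(t_*)|^2\le D_k$. Thus $\osc(Q_k)\le TD_k$.

If $\varphi(\theta_k(t_*))\le4T$, then $\gamma_k\ge1/(6T)$ on $\mathcal I$. Thus $\osc(P_k-Q_k)\le6TD_k$.

Every steady node falls under at least one case, and a steady matched node falls under both. Consequently,
\begin{align}
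\osc(Q_k)&\le2\osc(P_k)+12TD_k&&\text{if $k$ is steady},\label{eq:oscQ}\\
\osc(P_k)&\le14TD_k&&\text{if $k$ is steady and matched}.\label{eq:oscP}
\end{align}

\emph{Step 3: From matched nodes to all nodes.}
Let $S$ be a good block, and let $S^\circ$ be the set of its matched nodes. Combine $|g_k|^2\le2|g_l|^2+2|g_k-g_l|^2$ with~\eqref{eq:path}, average over $l\in S^\circ$ and sum over $k\in S$. This gives
\[
\sum_{k\in S}|g_k|^2\le\frac4m\sum_{l\in S^\circ}|g_l|^2+2|S|^2\sum_{\text{links }\{i,j\}\subset S}|g_i-g_j|^2 .
\]
Apply this to $g_k=P_k(t)-\bar P_k$ and integrate over $\mathcal I$. Using~\eqref{eq:oscP} and $|S|^2\le CT$, we get
\[
\sum_{k\in S}\osc(P_k)\le\frac{56T}{m}\sum_{k\in S}D_k+CT\sum_{\text{links }\{i,j\}\subset S}\int_{\mathcal I}|P_i-P_j|^2dt .
\]
By~\eqref{eq:oscQ}, the same bound holds for $\sum_{k\in S}\osc(Q_k)$, up to a constant factor. At a node outside the good blocks, \eqref{eq:contraction} gives $|P_k|,|Q_k|\le1$, so $\osc(P_k)+\osc(Q_k)\le2T$. Summing over all blocks and using~\eqref{eq:bad}, we find
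\begin{equation}
\label{eq:Omega}
\E\,\Omega\le CT\ell(T)\,\E\int_{\mathcal I}\Di\,dt+CT^{-2}.
\end{equation}

\emph{Step 4: A wave that barely oscillates consists of slow modes.}
Fix a smooth function $\varrho_0$ with compact support in $(0,1)$ and integral one. Let
\[
\varrho(t)=T^{-1}\varrho_0\big((t-t_*)/T\big),\qquad W=\int_{\mathcal I}(\varrho-\dot\varrho)P\,dt .
\]
The weight $\varrho-\dot\varrho$ has integral one and is bounded by $C/T$. Therefore $\|W\|_{\op}\le C$ and $\|W-\bar P\|^2\le C\Omega/T$. Integrating by parts with~\eqref{eq:M} and $B\dot R=-\Lap P$ gives
\[
\int_{\mathcal I}\ddot\varrho\,(M-\bar M)\,dt=\int_{\mathcal I}\dot\varrho\,(\Lap P-BR)\,dt=\int_{\mathcal I}(\dot\varrho-\varrho)\Lap P\,dt=-\Lap W .
\]
Since $\int\ddot\varrho^{\,2}dt\le CT^{-5}$, it follows that $\|\Lap W\|^2\le CT^{-5}\Omega$. We now split $\Pi W$ according to whether $\lambda_j\ge T^{-2}$ or $0<\lambda_j<T^{-2}$. The projection onto the second group has rank $Nn(T)$, so
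\[
\|\Pi W\|^2\le T^4\|\Lap W\|^2+n(T)\|W\|_{\op}^2\le C\Omega/T+Cn(T).
\]
We conclude that
\[
\int_{\mathcal I}\|\Pi P\|^2dt\le\Omega+2T\|W-\bar P\|^2+2T\|\Pi W\|^2\le C\Omega+CTn(T).
\]
Taking expectations and inserting~\eqref{eq:Omega} completes the proof.
\end{proof}

\subsection{Summation over time scales}
\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $K=\lceil64C_1\rceil$ and $t_i=K2^i\lceil\ell(2^i)\rceil$ for $i\ge0$. The difference $t_{i+1}-t_i$ is a positive multiple of $2^i$. We can thus divide $[t_i,t_{i+1}]$ into at most $2^{-i}t_{i+1}$ windows of length $T=2^i$. At every time $t'$ in such a window, $T\ell(T)\le t'/K$.

Let $t$ be any $t_i$ that exceeds $2\lambda_2^{-1/2}$. We apply Lemma~\ref{lem:window} to all windows before $t$, and use $\|\Pi P\|\le1$ on $[0,t_0]=[0,K]$. This gives
\[
\E\int_0^t\|\Pi P\|^2dt'\le\frac{C_1}{K}\,\E\int_0^tt'\Di(t')\,dt'+\Theta,\qquad
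\Theta:=K+C_1\sum_{i\ge0}t_{i+1}\big(n(2^i)+8^{-i}\big).
\]
Because $\dot\En=-2\Di$, we have $2\int_0^tt'\Di\,dt'=\int_0^t\En\,dt'-t\En(t)$. The first term on the right is therefore at most $J(t)/128$. Lemma~\ref{lem:equi} now yields $J(t)\le\frac12J(t)+64\Theta$. As $J$ is finite and nondecreasing, $J(t)\le128\Theta$ for all $t\ge0$.

Finally, $t_{i+1}\le C2^i\ell(2^i)$. Exchanging the order of summation gives
\[
\Theta\le C+\frac CN\sum_{j=2}^N\ \sum_{i\ge0:\ 2^i<\lambda_j^{-1/2}}2^i\ell(2^i)
\le C+\frac CN\sum_{j\ge2:\ \lambda_j<1}\lambda_j^{-1/2}\ell(\lambda_j^{-1/2})\le C\Lambda_\delta .
\]
The proposition follows from Lemma~\ref{lem:dual}.
\end{proof}

\section{Scalability of the closed loop}
\label{sec:closed}
\subsection{From the prefilter to integral control}
\label{sec:loop}
The integrator in~\eqref{eq:dapi} receives $\hat v=v+\dot{\hat e}$. Its input error is thus the derivative of a signal whose disagreement is controlled by Proposition~\ref{prop:main}. We also need a bound on the drift of $\hat e$, which is
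\[
\rho=-\Lap\hat e+B\zeta+\Gamma(\check e-\hat e).
\]

\begin{lemma}
\label{lem:forward}
For every fixed path of the time constants, the solution of~\eqref{eq:error} satisfies
\[
\E\int_0^t\big(|B^T\hat e|^2+|\rho|^2\big)dt'\le C\big(|X(0)|^2+N\sigma^2t\big).
\]
\end{lemma}
\begin{proof}
Let $E_t=|X(0)|^2+N\sigma^2t$. The dimension of $X$ is at most $CN$, so It\^o's formula gives
\[
\E|X(t)|^2+2\,\E\int_0^t\big(|B^T\hat e|^2+|\Gamma^{1/2}(\hat e-\check e)|^2\big)dt'\le CE_t .
\]
Since $\Gamma\preceq I$ and $\|B\|_{\op}^2\le2\Delta$, this implies $\E\int_0^t|\rho-B\zeta|^2dt'\le CE_t$. Next, $\hat e^TB\zeta$ has drift $\rho^TB\zeta-|B^T\hat e|^2$ plus an It\^o correction of magnitude at most $CN\sigma^2$. As $|\hat e^TB\zeta|\le C|X|^2$, we obtain $\E\int_0^t\rho^TB\zeta\,dt'\le CE_t$. The claim follows from $|\rho|^2\le|\rho-B\zeta|^2+2\rho^TB\zeta$.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:upper}]
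In the eigenbasis of Assumption~\ref{ass:plant}, equations \eqref{eq:plant} and \eqref{eq:dapi} become
\[
\dot x_j=v_j,\qquad \dot v_j=-f_jx_j-g_jv_j+z_j+p_j+w_j,\qquad \dot z_j=-a_jz_j-c_o(v_j+\dot{\hat e}_j).
\]
For $j\ge2$, the characteristic polynomial is $s^3+(a_j+g_j)s^2+(a_jg_j+f_j+c_o)s+a_jf_j$. It is Hurwitz by the Routh criterion, and the equilibrium has $v_j=z_j=0$. For $j=1$, the pair $(v_1,z_1)$ has the Hurwitz polynomial $s^2+g_1s+c_o$ and the equilibrium $(0,-p_1)$.

(i) Without noise, $\dot{\hat e}=\rho$ is square integrable on $[0,\infty)$, by Lemma~\ref{lem:forward} with $\sigma=0$. A Hurwitz system with a square integrable input converges to its equilibrium. This gives the stated limits. The conditional means obey the noiseless equations by linearity.

(ii) and (iii). By the argument for (i), the responses of $\Pi x$ and $u$ to the initial state tend to zero. Their $L^2$ norms are bounded uniformly over the paths of $\theta$, again by Lemma~\ref{lem:forward}. We may therefore set all initial states other than $\theta(0)$ to zero. Define
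\[
k_j(s)=\frac{c_o}{s+a_j},\qquad \Psi_j(s)=s+g_j+\frac{f_j}{s}+k_j(s),\qquad H_j=\frac{k_j}{\Psi_j}.
\]
With $p=0$, the closed loop is described by
\begin{equation}
\label{eq:transfer}
x_j=\frac{1}{s\Psi_j}w_j-H_j\hat e_j,\qquad
z_j=-H_jw_j-(s+g_j)H_j\dot{\hat e}_j-f_jH_j\hat e_j .
\end{equation}
For $j\ge2$, the squared $\mathcal H_2$ norm of $1/(s\Psi_j)$ is the noiseless expression from~\cite{Tegling2017,Tegling2019}:
\[
\frac{a_j^2+a_jg_j+f_j}{2f_j\big[g_j(a_j^2+a_jg_j+f_j)+c_o(a_j+g_j)\big]}\le\frac1{2c_o}\Big(\frac{a_j}{f_j}+\frac1{g_j}\Big)\le C .
\]

To bound $H_j$, take $s=i\omega$ with $\omega>0$. Both $k_j$ and $g_j+f_j/s$ lie in the closed fourth quadrant. Hence $|k_j|\le|\Psi_j-i\omega|\le|\Psi_j|+\omega$ and $|\Psi_j|\ge g_j$, so that $|H_j|\le1+\omega/g_j$. If $\omega^2\ge2(f_j+c_o)$, then $\operatorname{Im}\Psi_j\ge\omega/2$ and $|H_j|\le2c_o/\omega^2$. Thus, for all $j\ge1$,
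\[
|H_j(i\omega)|\le \frac{C}{1+\omega^2}.
\]
The stable transfer functions $H_j$ and $(s+g_j)H_j$ therefore have $\mathcal H_2$ and $\mathcal H_\infty$ norms at most $C$.

The signal $\dot{\hat e}_j$ equals $\rho_j$ plus a white noise of intensity at most $\sigma^2$. In~\eqref{eq:transfer}, we apply the $\mathcal H_2$ bounds to the white inputs. To the inputs $\hat e_j$ and $\rho_j$, we apply the $\mathcal H_\infty$ bounds pathwise on $[0,t]$. Summing over the modes and using $f_j^2\le C\lambda_j$, we obtain
\[
V_N(\Pi x)\le C\big(1+V_N(\Pi\hat e)\big),\qquad
V_N(B^Tx)+V_N(u)\le C\big(1+\sigma^2+V_N(B^T\hat e)+V_N(\rho)\big).
\]
Proposition~\ref{prop:main} now gives (ii), and Lemma~\ref{lem:forward} gives (iii).
\end{proof}

\begin{rem}
The proof does not use independence between $w$ and $\bar w$. Result~\ref{res:upper} therefore also holds if $Fx$ and $Gv$ are implemented with noisy measurements, provided this adds white noise of intensity at most $C(\varepsilon^2+\nu^2)$ to $w$.
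\end{rem}

\subsection{The limit set by the sensors}
\label{sec:lower}
The lower bound is a Gaussian estimation argument of Cram\'er--Rao type. It uses a combination of noises that moves the plant without changing any measurement.

\begin{proof}[Proof of Result~\ref{res:lower}]
Fix $j\ge2$, and let $\chi$ be the corresponding unit eigenvector. Let $T=\lambda_j^{-1/2}$, $t\ge T$ and $h(t')=\max\{0,(t'-t+T)/T\}^2$. Define the deterministic signals
\[
w_h=(\ddot h+g_j\dot h+f_jh)\chi,\qquad \eta_h=-\varepsilon^{-1}\dot h\,\chi,\qquad \xi_h=-\nu^{-1}h\,B^T\chi ,
\]
and the centered Gaussian variable $Z=\int_0^t(w_h^Tw+\eta_h^T\eta+\xi_h^T\xi)\,dt'$.

The covariance of $Z$ with a linear functional of the noises is the value of that functional at $(w_h,\eta_h,\xi_h)$. Starting from rest, these inputs produce the position $h\chi$ in the uncontrolled plant, and both measurements in~\eqref{eq:meas} vanish. Hence $\E[Z\chi^Tx^\circ(t)]=h(t)=1$, while $Z$ is uncorrelated with the uncontrolled measurements. By joint Gaussianity, $Z$ is independent of $\mathcal Y_t$.

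We may assume that $\chi^Tx(t)$ has a finite second moment. Admissibility then gives $\E[Z\chi^Tx(t)]=1$. Moreover,
\[
\E Z^2\le T\Big[\big(2\lambda_j+2\kappa\sqrt{\lambda_j}+\kappa\lambda_j\big)^2+\frac{4\lambda_j}{\varepsilon^2}+\frac{\lambda_j}{\nu^2}\Big]\le C(1+\varepsilon^{-2}+\nu^{-2})\sqrt{\lambda_j}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:modal}
\E\big(\chi^Tx(t)\big)^2\ge\frac{c\,\lambda_j^{-1/2}}{1+\varepsilon^{-2}+\nu^{-2}} .
\end{equation}
Summing over $j\ge2$ for $t\ge\lambda_2^{-1/2}$ proves the result.
\end{proof}

\subsection{Implications for distributed integral control}
The same argument shows why both new features of the controller matter. First, suppose that $y^m$ is not available. We can then omit $\xi_h$ and take $T=1/\lambda_j$, which replaces $\lambda_j^{-1/2}$ by $\lambda_j^{-1}$ in~\eqref{eq:modal}. This is the order of the modal variance under static feedback.

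Second, let $F=-f\Lap$ and $G=-g_oI-g\Lap$. Consider a fixed linear controller of finite order, with inputs $v^m$ and $By^m$, whose state-space blocks are polynomials in $\Lap$. Suppose that its modal closed loop is Hurwitz for all $\lambda\in(0,2\Delta]$. The Lyapunov equation shows that the modal variance is rational in $\lambda$. The proof of~\eqref{eq:modal} applies to the modal system for each such $\lambda$, so this rational function has a pole at zero. It is then bounded below by a positive multiple of $1/\lambda$. Such controllers cannot improve on the scaling of static feedback, in agreement with~\cite{Tegling2019b,Tegling2019}. The random time constants take the prefilter out of this class.

\section{Examples}
\label{sec:examples}
\subsection{Coherence in vehicle platoons}
Consider a string of $N$ identical vehicles with noisy speedometers and noisy spacing sensors. The graph is a path, and no periodic boundary condition is needed. Its eigenvalues are $\lambda_j=4\sin^2(\pi(j-1)/2N)$, so $\Lambda_*$ is of order $\log N$. The global error with the prefilter lies between $c\log N$ and $C\log^{2+\delta}N$, with constants that depend on the noise levels. The spacing errors and the control inputs have bounded per-site variance. No vehicle acts as a leader or knows the length of the platoon.

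\subsection{Frequency control in power networks}
In the linearized swing equations with identical generators and lines, $x$ is the phase angle and $v$ is the frequency deviation. The signal $y^m$ is then a scaled, noisy measurement of the line flows. Result~\ref{res:upper} gives frequency restoration, equal power sharing and a per-site line flow variance that is bounded on all grids of bounded degree. On a square grid, the phase variance is bounded as well. By Corollary~\ref{cor:scalings}(c), this remains true on radial networks whose balls grow with an exponent $\alpha>1$. The Vicsek trees are an example, although static feedback gives polynomial growth on them~\cite{Patterson2014}.

\subsection{First-order consensus}
Proposition~\ref{prop:main} also applies to the consensus problem $\dot x=u+w$ of~\cite{Bamieh2012}, where only $y^m$ is measured. Take
\[
u=B(\zeta-y^m)+\Gamma\psi,\qquad \dot\zeta=-y^m,\qquad \dot\psi=-\Gamma\psi-u .
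\]
Then $(x,\zeta,x+\psi)$ obeys~\eqref{eq:error} with $\sigma^2=C(1+\nu^2)$. Starting from rest, we get $V_N(\Pi x)\le C(1+\nu^2)\Lambda_\delta$. A fixed local controller with purely relative measurements thus has bounded variance on the two-dimensional torus.

\section{Discussion}
\label{sec:discussion}
\subsection{Control design without global knowledge}
The scalings of~\cite{Tegling2019} remain valid for the controller studied there. The broader need for centralization, dense communication or size-dependent tuning disappears once the prefilter is allowed. Each node contributes a single time scale, and the network as a whole contains the scales it needs. For $\tau=0$, Fatou's lemma and Markov's inequality turn Result~\ref{res:upper} into a statement about individual linear controllers. On any given graph, a random draw meets the bound in (ii), multiplied by $q>1$, with probability at least $1-1/q$.

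\subsection{Restrictions of the result}
Our constants are not optimized, and we make no claim about the network size at which the prefilter begins to pay off. The two ends of a link share its measurement and its state. As in~\cite{Tegling2019}, the averaging of $z$ is noiseless and there are no delays.

We also do not claim that all internal states have bounded variance. A backup estimate with a long time constant can drift far from the main one. When $\nu>0$, the component of $\zeta$ in the kernel of $B$ performs a random walk. That component affects no output, and it can be removed by storing $B\zeta$ at the nodes, initialized at zero.

\subsection{Network heterogeneity and the notion of dimension}
The graph in our results is arbitrary, apart from its degree bound. Up to the logarithmic factor in~\eqref{eq:summary}, its effect on achievable coherence is captured by the mean of $\lambda_j^{-1/2}$. For lattices, the largest dimension with unbounded global error is therefore one, compared with two for static feedback and four for unfiltered noisy integral control.

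Proposition~\ref{prop:main} does not involve the plant, so it holds equally for heterogeneous or nonlinear agents. The transfer to the closed loop does use Assumption~\ref{ass:plant}, and we leave its removal open. We also leave open whether a fixed local controller of finite order can attain the order $\log N$ on the ring.

\section*{Appendix}
\subsection*{Proof of Corollary~\ref{cor:scalings}}
Since $\lambda_2\ge N^{-2}$, we have $\Lambda_\delta\le C\Lambda_*\log^{1+\delta}N$. Part (a) follows from Results~\ref{res:upper} and~\ref{res:lower}, together with $\Lambda_*\ge c$.

For (b) and (c), we use the spectral embedding argument of Lyons and Oveis Gharan~\cite{Lyons2018}. Assume the growth condition with some $\alpha\ge1$, and let the constants depend on $b$ and $\alpha$. Every connected graph satisfies the condition with $\alpha=b=1$.

Let $\Pi_\lambda$ be the projection onto the eigenvectors with $0<\lambda_j\le\lambda$, and suppose that $m=(\Pi_\lambda)_{kk}>0$. Let $g$ be column $k$ of $\Pi_\lambda$ divided by $\sqrt m$. Then $|g|=1$, $\one^Tg=0$, $g_k=\sqrt m$ and $|B^Tg|^2\le\lambda$. Every node $l$ within distance $r=m/(4\lambda)$ of $k$ satisfies
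\[
g_l\ge\sqrt m-\sqrt{r\lambda}=\sqrt m/2 .
\]
This ball has at most $4/m$ nodes, since $|g|=1$. It is not the whole graph, since $\one^Tg=0$. Hence $br^\alpha\le4/m$, which gives $m\le C\lambda^{\alpha/(\alpha+1)}$. Summing over $k$ with $\lambda=\lambda_j$ yields
\[
\lambda_j^{-1/2}\le C\Big(\frac{N}{j-1}\Big)^{\frac{\alpha+1}{2\alpha}},\qquad\text{so}\qquad
\Lambda_\delta\le\frac CN\sum_{i=1}^{N-1}\Big(\frac Ni\Big)^{\frac{\alpha+1}{2\alpha}}\ell(N/i).
\]
For $\alpha=1$, the last expression is at most $C\log^{2+\delta}N$. For $\alpha>1$, the exponent is less than one and the expression is bounded. Result~\ref{res:upper}(ii) completes the proof. \qed

\end{document}
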